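# Rounding multicommodity flows with polylogarithmic additive error in undirected graphs excluding a fixed minor, with applications to routing and packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in an undirected $n$-node graph that excludes a fixed minor, any fractional multicommodity flow can be converted into a routing with one path per commodity, at the price of $O(d_{\max}\log^9 n)$ additional flow on each edge. Here $d_{\max}$ is the largest demand. The error does not depend on the congestion, the terminals may lie anywhere, and the conversion takes deterministic polynomial time. Raghavan and Thompson, and later Klein, Plotkin, Stein and Tardos, approximated the minimum channel width $w_{\min}$ of a routing problem with additive error $O(\sqrt{w_{\min}\log n})$ when $w_{\min}=\Omega(\log n)$. For undirected graphs excluding a fixed minor, and nets with a bounded number of terminals, we obtain additive error $O(\log^9 n)$. In the same graphs we approximate the maximum-profit unsplittable flow within a factor $1-O(B^{-1}\log^9 n)$ when all edge capacities are at least $Bd_{\max}$.

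## 1 Introduction

In a routing problem we must connect given pairs of nodes of a network, each pair by a single path, without sending too much traffic through any edge. If each demand may be divided among several paths, the problem becomes a multicommodity flow problem and can be solved by linear programming. The question is then how much is lost in returning to single paths. We let $n$ and $m$ denote the numbers of nodes and edges, and $d_{\max}$ the largest demand.

For unit demands, the least possible maximum number of paths through an edge is the *channel width* $w_{\min}$. When $w_{\min}=\Omega(\log n)$, the randomized rounding of Raghavan and Thompson [17] achieves width $w_{\min}+O(\sqrt{w_{\min}\log n})$. Klein, Plotkin, Stein and Tardos [14] reached the same bound by moving flow from path to path in whole quanta. Their square root comes from a granularity condition: relative error $\epsilon$ requires a quantum of about $\epsilon^2/\log n$ times the congestion.

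In this paper we show that, in every proper minor-closed class of undirected graphs, the error need not grow with the congestion.

**Theorem 1.1** Fix a graph $H$. Given a fractional multicommodity flow $f$ in an undirected $H$-minor-free graph, a deterministic polynomial-time algorithm routes each commodity on a single path so that every edge $e$ carries at most
$$f(e)+O(d_{\max}\log^9 n).$$
The constant depends only on $H$.

In particular, if the demands are multiples of a quantum that is a small enough constant times $\epsilon/\log^9 n$ times the optimal congestion, then whole quanta suffice for relative error $\epsilon$. The theorem has two applications.

**Theorem 1.2** Fix $H$ and $p$. For nets with at most $p$ terminals each in an undirected $H$-minor-free graph, a routing of width $w_{\min}+O(\log^9 n)$ can be found in deterministic polynomial time.

**Theorem 1.3** Fix $H$. In an undirected $H$-minor-free graph whose edge capacities are all at least $Bd_{\max}$, the maximum-profit unsplittable flow can be approximated within a factor $1-O(B^{-1}\log^9 n)$ in deterministic polynomial time.

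| Network | Terminals | Additive error |
|---|---|---|
| Any [17] | arbitrary | $O(\sqrt{w\log n}+\log n)$ |
| Any [8] | one source | $1$ |
| Ring [19] | arbitrary | $3/2$ |
| Outerplanar [2] | arbitrary | $2$ |
| $H$-minor-free (this paper) | arbitrary | $O(\log^9 n)$ |

Table 1: Some rounding guarantees for undirected networks, with $d_{\max}=1$ and largest edge flow $w$.

Earlier results with small additive error restrict the network or the terminals severely; see Table 1. Garg, Kumar and Sebő [10] obtain error one for maximum multiflows when the supply and demand edges together form a planar graph. Multiplicative guarantees are known for series-parallel graphs [6] and for strongly uncrossed planar flows [5]. We know of no published polylogarithmic additive bound for arbitrary terminals, even in planar graphs. Our bound improves on randomized rounding once $w$ exceeds a constant times $\log^{17}n$. We have not optimized the exponent or the running time, and we do not treat directed graphs or node capacities.

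Our approach is to cut each flow path into a few pieces and record only the ends of the pieces. We choose one path per commodity so that the distribution of these ends is nearly preserved, and then route the chosen pieces afresh. The last step is possible for pieces whose ends lie on one face, by the theorem of Okamura and Seymour [16]. It is also possible for pieces with a common end, by the theorem of Dinitz, Garg and Goemans [8].

The main difficulty comes from the vortices in the structure theorem of Robertson and Seymour [18]. A path may enter a vortex polynomially many times, so we cannot cut it at every entry. We show that, after uncrossing, a path splits into $O(\log n)$ pieces, each of which is a single edge, lies on the surface, or ends at a *hub*. Moreover, the pieces that end at hubs form single-source flows of which only $O(\log^2 n)$ use any one edge.

Several of our tools are borrowed. The choice of paths uses the method of Beck and Fiala [4], which Karp et al. [13] also used for wire routing, together with Beck's dyadic treatment of rectangles [3]. Uncrossing a discretized flow on a surface appears in the work of Huang, Mari, Mathieu and Vygen [12]. Separators made of a few paths come from Lipton and Tarjan [15], Thorup [20], and Abraham and Gavoille [1]. The parity argument in Lemma 4.2 is in the style of Gromov [11].

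## 2 Preliminaries and Definitions

In this section we fix notation and state the three theorems that we use without proof.

The input graph is simple and has $n\ge2$ nodes. The graphs we construct may have parallel edges, and all have size $n^{O(1)}$. Paths are simple, and paths with no edges are ignored. Whenever a construction produces a walk, we shorten it to a path with the same ends, which only removes edges.

A fractional flow is given as a list of flow paths with rational values, where the values for commodity $i$ sum to its demand $d_i$. We scale so that $d_{\max}=1$ and write $\lambda=\log_2 n$. Hidden constants may depend on $H$.

Capacities and demands satisfy the *cut condition* if the capacity of every cut is at least the demand that it separates. In a connected graph it suffices to check the *bonds*, the cuts with both sides connected.

**Theorem 2.1** ([16]) If all terminals lie on the outer face of a plane graph and the cut condition holds, then some fractional flow meets the demands within the capacities.

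**Theorem 2.2** ([8]) Let $f$ be a fractional flow for commodities with a common source and demands at most 1. In polynomial time one can route each commodity on a single path so that every edge $e$ carries at most $f(e)+1$.

A graph is *$h$-almost embeddable* if, after the deletion of at most $h$ *apex* nodes, it is a union $G_0\cup G_1\cup\dots\cup G_r$ with $r\le h$ such that the following hold.

1. $G_0$ is embedded in a connected closed surface of Euler genus at most $h$. There are disjoint closed disks $D_1,\dots,D_r$ that meet $G_0$ only in nodes on their boundaries.
2. The *vortices* $G_1,\dots,G_r$ are node-disjoint. The nodes that $G_j$ shares with $G_0$ are those on the boundary of $D_j$, say $v_1,\dots,v_t$ in order. The graph $G_j$ has a path decomposition $B_1,\dots,B_t$ with $v_i\in B_i$ and $|B_i|\le h$.

Deleting edges preserves this property. The *torso* of a bag in a tree decomposition is the subgraph induced by the bag, with its intersection with each adjacent bag made into a clique.

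**Theorem 2.3** ([18], with the algorithm from [7]) For every $H$ there is an $h$ such that every $H$-minor-free graph has a tree decomposition in which all torsos are $h$-almost embeddable and adjacent bags share at most $h$ nodes. For fixed $H$, the decomposition and the almost embeddings can be found in polynomial time.

## 3 Balance conditions

In this section we separate the choice of paths from their rerouting.

A *family* is an indexed collection of paths, with repetitions allowed. A *weighting* $y$ gives each path a weight in $[0,1]$, and the *load* $y(e)$ is the total weight of the paths through $e$. We reserve $x$ for the weighting that gives every path the same small weight $\sigma$, the *quantum*. A *rerouting* replaces each path by a path with the same ends and the same weight. When a path is cut into pieces, the pieces inherit its weight.

A *table* is a multiset of *entries*. Each entry is a point with two positive integer coordinates of magnitude $n^{O(1)}$, and is owned by one path. A weighting $y$ is *$\eta$-balanced* if, for every table and every axis-parallel rectangle,
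$$\Bigl|\sum_{\text{entries in the rectangle}}\bigl(y(\text{owner})-\sigma\bigr)\Bigr|\le\eta. \tag{1}$$

A family is *$(\Delta,\Lambda)$-stable in $G$* if there are tables, with at most $\Delta$ entries per path in all, that have the following property. For every $\eta\ge\lambda^5$ and every $\eta$-balanced $y$, there is a rerouting within $G$ such that
$$y(e)\le x(e)+\Lambda\eta\qquad\text{for every edge } e. \tag{2}$$
Here $x(e)$ is measured before the rerouting and $y(e)$ after it. Whenever we prove stability, the proof constructs both the tables and the rerouting in polynomial time.

To *quantize* a fractional flow $f$ with $s$ flow paths, we take $\sigma\le1/s$ and replace each flow path of value $\phi$ by $\lceil\phi/\sigma\rceil$ copies. Then $x(e)\le f(e)+1$.

**Lemma 3.1** Suppose each path of a quantized flow owns at most $\Delta$ entries. In polynomial time we can choose one path for each commodity $i$ so that the weighting that gives it weight $d_i$, and gives the unchosen paths weight 0, is $O(\Delta\lambda^4)$-balanced.

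*Proof:* Give each copy $P$ of a flow path of value $\phi$ and commodity $i$ a variable $z_P$, initially equal to $\phi/(d_i\lceil\phi/\sigma\rceil)$. The variables of each commodity sum to 1. Since $\sum_P|d_iz_P-\sigma|\le s\sigma\le1$, the weighting $d_iz_P$ is $\Delta$-balanced.

A *dyadic rectangle* is a product of two dyadic intervals. Every point of a table lies in $O(\lambda^2)$ of them, and every rectangle is a disjoint union of $O(\lambda^2)$ of them. For each nonempty dyadic rectangle of each table, write an equation stating that its entries keep their initial total weight. The coefficients are nonnegative, and those of any one variable sum to at most $t=O(\Delta\lambda^2)$.

Take an extreme point of the polytope given by these equations, the commodity sums, and $z\ge0$. Fix the integral variables permanently. Suppose $k>0$ variables are fractional. They belong to at most $k/2$ commodities, so at least $k/2$ rectangle equations remain. In one of these, the coefficients of the fractional variables sum to at most $2t$. Drop that equation and repeat.

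The left side of a dropped equation later changes by at most $2t$. When all variables are integral, the weight of each rectangle has therefore changed by $O(t\lambda^2)$. ∎

The next two lemmas give basic ways of proving stability.

**Lemma 3.2** Suppose each path of a family is cut into at most $s$ pieces, possibly after reroutings that do not increase $x$. Suppose the pieces are divided into families $\mathcal P_j$, where $\mathcal P_j$ is $(\Delta,\Lambda_j)$-stable in a subgraph $F_j$. If $\sum_{j:\,e\in F_j}\Lambda_j\le\Lambda$ for every edge $e$, then the original family is $(s\Delta,\Lambda)$-stable.

*Proof:* Let each path own the entries of its pieces. Reroute each $\mathcal P_j$, concatenate the pieces, and add the inequalities (2). ∎

**Lemma 3.3** A family of paths with a common end $z$ is $(1,2)$-stable in the union of its paths.

*Proof:* Number the nodes in preorder along a spanning tree of the union, rooted at $z$. A path whose other end has number $j$ owns the entry $(j,1)$.

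Send $\sigma$ units from $z$ along each path. In addition, send down each tree edge the sum of $y(P)-\sigma$ over the paths $P$ that end below that edge. A subtree is an interval of the numbering, so this correction has absolute value at most $\eta$. The result is a flow from $z$ that meets the demands $y(P)$ and puts at most $x(e)+\eta$ on each edge. Now apply Theorem 2.2. ∎

In the stability statements below, families have $n^{O(1)}$ members and $\sigma=n^{-c}$, where the constant $c$ is large enough for the proof of Theorem 4.5.

## 4 Rerouting on a surface

In this section we prove stability for graphs of bounded genus. We first uncross the paths, then use the uncrossing to find separators that every path crosses only a few times, and finally apply these separators recursively.

### 4.1 Uncrossing

Let $\Gamma$ be an embedded subgraph of a graph. Its *ribbon* consists of a small disk around each node and a narrow band along each edge. A *drawing* of a family gives each use of an edge of $\Gamma$ its own *lane*; the lanes are disjoint curves that run the length of the band. When a path uses two consecutive edges of $\Gamma$, their lanes are joined by a straight chord in the disk of the common node. Edges outside $\Gamma$ are not drawn. We keep the chords in general position, and say that two paths *cross* where their chords cross.

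**Lemma 4.1** In polynomial time, a family can be rerouted without increasing $x$ and drawn so that any two paths cross at most once.

*Proof:* If two paths cross at nodes $u$ and $v$, exchange their portions between $u$ and $v$, keeping all lanes. In each of the two disks, the diagonals of a quadrilateral are replaced by two opposite sides. No third chord crosses these sides more often than it crossed the diagonals, so the number of crossings falls.

If a resulting walk repeats a node, shorten it, which reduces the number of lanes. Thus the pair (number of lanes, number of crossings) decreases lexicographically. Both numbers are polynomially bounded. ∎

### 4.2 Cutting a graph open

Now let $\Gamma$ be a connected embedded graph. Gluing a disk, called a *face*, to each boundary circle of its ribbon gives a closed surface. We call the Euler genus of this surface the *genus* of $\Gamma$. It is at most the Euler genus of any closed surface containing the ribbon. We call $\Gamma$ *plane* if its genus is zero.

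One face is designated *outer*, as are the nodes on it, and the other faces are *inner*. Let $\tau(e)\in\{0,1,2\}$ be the number of sides of $e$ that lie on inner faces. In a plane graph, an edge with $\tau(e)=0$ is a bridge.

**Lemma 4.2** Suppose $\Gamma$ is not a tree and has at most $1/\sigma$ nodes. Given a family in $\Gamma$, we can construct connected embedded graphs, the *children*, whose nodes and edges are copies of those of $\Gamma$. We can also reroute the family and cut each path into at most 7 pieces, each a path in one child, so that the following hold.

1. Each edge $e$ has at most three copies in all, and their $x$-loads sum to at most $x(e)+1$.
2. If $\Gamma$ has positive genus, every child has smaller genus.
3. If $\Gamma$ is plane with $q$ inner faces, every child is plane with at most $3q/4$ inner faces. The values of $\tau$ on the copies of $e$ sum to at most $\tau(e)$. All copies of outer nodes, and all newly created ends of pieces, are outer nodes of their children.

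*Proof:* Choose an outer node $r$. Add to the family a path $Q_v$ from $r$ to each node $v$, and apply Lemma 4.1 to the enlarged family. The added paths raise $x$ by at most 1.

Add edges inside the faces, allowing loops, until every face has at most three sides. For an old or new edge $g=uv$, let $Z_g$ be the sum modulo 2 of $Q_u$, $g$ and $Q_v$. Summing $Z_g$ over the edges of a closed walk gives that walk modulo 2. We select one edge $g$, together with a face $F$ of $\Gamma$ that contains or borders it, as follows.

If the genus is positive, the cycles $Z_g$ generate the first homology of the surface modulo 2. We select $g$ with $Z_g$ not homologous to zero. If $\Gamma$ is plane and $q\le3$, we select any inner face $F$ and any edge $g$ on it.

If $\Gamma$ is plane and $q\ge4$, mark one point in each inner face of $\Gamma$, away from the new edges. Each $Z_g$ is the boundary of two complementary sets of faces of the augmented graph. Let $S_g$ be one of the two that has at most half the marks. We claim that some $S_g$ has at least $q/4$ marks, and we select that $g$.

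Suppose the claim fails. For a face $T$ of the augmented graph, the symmetric difference of the sets $S_g$ over the sides of $T$ has the same boundary as $T$. It is therefore $\{T\}$ or the complement of $\{T\}$. It has fewer than $3q/4\le q-1$ marks, so it is $\{T\}$. Now take the symmetric difference over all $T$. Every $S_g$ occurs twice, so the set of all faces is empty, a contradiction.

Having selected $g=uv$, extend the drawings of $Q_u$ and $Q_v$ by chords, so that they start in the same corner of the outer face at $r$ and finish in the corners of $F$ at the ends of $g$. If $u=v$, use two parallel copies of $Q_u$. Cut the ribbon along these two curves. The components are the ribbons of the children: parts of disks are their nodes, and parts of bands are their edges. Each curve uses a band at most once, which gives the first assertion. A path crosses each curve at most three times, once from Lemma 4.1 and once in each added chord. It therefore falls into at most 7 pieces.

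Join the two curves through $F$ alongside $g$, and through the outer face near $r$. This gives a closed curve $C$ that avoids all children. It can be deformed to the closed walk formed by $Q_u$, $g$ and $Q_v$ without entering any inner face other than $F$. In the case of positive genus, $C$ is nonzero in homology and so contains a simple nonseparating closed curve. Cutting along that curve and capping the boundary lowers the Euler genus, which gives the second assertion.

In the plane case, the two cuts, $F$, and the old outer face form a connected set. It lies in one face of each child, which we declare outer. The other faces of the child are inner faces of $\Gamma$ different from $F$, with their boundaries unchanged. This proves the bound on $\tau$. Every part of a disk that was cut touches a cut, which proves the statement about outer nodes.

Finally, if $q\le3$, a child has at most $q-1\le3q/4$ inner faces. If $q\ge4$, the marks of the inner faces of one child can be joined without meeting $C$. They lie on one side of $Z_g$, so there are at most $3q/4$ of them. ∎

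### 4.3 Terminals on the outer face

Number the outer nodes of a connected plane graph in order of first appearance on a walk around the outer face. For paths with both ends outer, the *outer table* has one entry per path, namely the pair of numbers of its ends.

**Lemma 4.3** If $y$ is $\eta$-balanced on the outer table, then the demands $y(P)$ between the ends of the paths satisfy the cut condition for the capacities $x(e)+4\eta$.

*Proof:* A bond is a simple cycle of the dual graph, so the walk around the outer face crosses it at most twice. The outer nodes on one of its sides therefore form an interval of the numbering. The paths whose ends are separated correspond to at most four rectangles, so their $y$-weight exceeds their $x$-weight by at most $4\eta$. Their $x$-weight is at most the total $x$-load of the bond. ∎

**Lemma 4.4** Suppose demands of size at most 1 between outer nodes of a connected plane graph satisfy the cut condition for capacities $u(e)$. Then they can be routed on single paths with load at most $u(e)+O(\lambda^5)$.

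*Proof:* We describe a recursion and show that it achieves load $u(e)+\beta\tau(e)$, where $\beta$ grows by $O(\lambda^4)$ per level. If $\tau(e)=0$, then $e$ is a bridge, and every routing by simple paths loads it by at most $u(e)$. This settles the case of a tree.

Otherwise find a fractional flow by Theorem 2.1 and linear programming. Quantize it, using a fresh quantum small enough for Lemma 4.2, and apply that lemma. All pieces have both ends outer in their children. Apply Lemma 3.1 to the outer tables of the children, obtaining an $\eta_0$-balanced choice with $\eta_0=O(\lambda^4)$. By Lemma 4.3, we can route the chosen pieces recursively, with capacity $x(e')+4\eta_0$ on each edge $e'$ of a child.

If the recursive calls achieve the parameter $\beta'$, the load on an edge with $\tau(e)\ge1$ is at most
$$u(e)+2+12\eta_0+\beta'\tau(e)\le u(e)+(\beta'+2+12\eta_0)\,\tau(e).$$
There are $O(\lambda)$ levels. Each multiplies the total numbers of edges and demands by at most a constant, so all sizes remain polynomial. ∎

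### 4.4 Arbitrary terminals

**Theorem 4.5** Every family in a graph embedded in a surface of Euler genus at most $h$ is $(O(\lambda),O(\lambda))$-stable.

*Proof:* We may assume that the graph is connected. At most $h$ rounds of Lemma 4.2 make all children plane. These rounds produce $O(1)$ pieces per path and $O(1)$ copies per edge, and add $O(1)$ to $x$. It therefore suffices to treat a plane graph.

Call a path *finished* if both its ends are outer. We keep the finished paths in the current graph, apply Lemma 4.2 to the others, and recurse in the children. In a tree all paths are finished, so the depth is $O(\lambda)$. Each round at most triples the number of edges. Hence all these graphs have at most $n^c$ nodes, for a constant $c$ that does not depend on the family or on $\sigma$. This is the requirement on $c$ in Section 3.

An unfinished piece must contain an end of the original path. Each original path thus has at most two unfinished pieces, and at most 14 pieces in all, at each depth. In every graph of the recursion we make two tables. One is the outer table of its finished pieces. The other has an entry for each of its pieces, giving the preorder numbers of the two ends in a spanning tree. Each original path owns $O(\lambda)$ entries.

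Let $y$ be $\eta$-balanced. We show, from the bottom up, that the pieces of each graph can be rerouted with load at most $x(e)+4\eta+\beta\tau(e)$, where $\beta$ grows by $O(\eta)$ per level. Reroute the finished pieces by Lemmas 4.3 and 4.4, with error $4\eta+O(\lambda^5)=O(\eta)$. Reroute the other pieces by concatenating the solutions of the children. If the children achieve $\beta'$, the total error on $e$ is at most
$$O(\eta)+1+12\eta+\beta'\tau(e),$$
which suffices when $\tau(e)\ge1$.

When $\tau(e)=0$, the edge is a bridge, and a simple path uses it exactly when it separates the ends of the path. One side of the bridge is an interval of the preorder. By the second table, the error is then at most $4\eta$, whatever the children did. ∎

## 5 Rerouting through vortices

In this section we prove stability for an $h$-almost embeddable graph. We repeatedly cut the paths and *set aside* pieces that are single edges or lie in the embedded part. First we reduce to paths attached to a single circle. Second, we decompose the circle into a hierarchy of regions that have little overlap in the graph. Third, we show that a few hubs in each region meet all the pieces that remain.

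### 5.1 Reducing to a circle

Set aside the at most $2h$ edges of each path that are incident with apex nodes, and delete those nodes.

Next we expand each vortex. Its $i$th *layer* consists of the nodes $(u,i)$ with $u\in B_i$. Join $(u,i)$ to $(u,i+1)$ whenever both exist, and place each original edge of the vortex in one layer containing both its ends. We call all these *vortex edges*. Keep $v_i$ as a node of $G_0$, and join it to its *foot* $(v_i,i)$ by a new edge. Shrink the disks $D_j$ slightly and draw these last edges so that the feet lie on the boundaries of the disks. Call the resulting embedded graph $\Gamma$, and let $\Sigma$ be the surface with the interiors of the disks removed.

The new edges form a forest whose contraction restores the original graph. Paths lift to the expanded graph, and paths there project back to walks. It therefore suffices to prove stability in the expanded graph.

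Set aside every piece with no layer node, and the portions of the other pieces before their first and after their last layer node. What remains of a piece is a concatenation of vortex edges and *arcs*, an arc being a path in $\Gamma$ between two feet. Apply Lemma 4.1 to these remaining pieces. Each arc is then drawn as a simple curve in $\Sigma$, which we take to end on the boundary at its feet.

While some remaining arc does not separate the current surface, cut the surface along it. Set aside that arc, the arcs that cross it, and the arcs that share a foot with it. A foot has degree one in $\Gamma$, so each of the uncrossed pieces loses at most three arcs per cut. A cut keeps the surface connected and raises its Euler characteristic by one. The characteristic starts at no less than $2-2h$ and cannot exceed 1, so there are fewer than $2h$ cuts. At the end there are at most $3h$ boundary circles, and the cuts divide each band into at most $2h$ *strips*.

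Every remaining arc now separates the surface, and so has both ends on the same circle. Number the layers along each circle, from an arbitrary starting point, in the order of their feet. A foot at the end of a cut may be placed on either side of the cut. We call these numbers *positions*. Consecutive layers of a vortex have consecutive positions, except at the ends of cuts and at the starting points. Set aside the $O(1)$ vortex edges at these exceptions.

Each original path has now been cut into $O(1)$ pieces, and each remaining piece is attached to just one circle. For the next two subsections we fix a circle, and a *path* means a remaining piece on that circle. Two arcs *interleave* if their end positions are distinct and alternate around the circle. We will use the following facts.

**F1)** A path has at most one arc ending at a given position, and at most $h$ vortex edges between two consecutive positions.

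**F2)** No two arcs of one path interleave, and two different paths have at most one interleaving pair of arcs.

**F3)** Two arcs with four distinct end positions that do not interleave are disjoint curves.

To see F2 and F3, recall that every arc separates the surface. Two arcs with distinct end positions therefore cross an odd number of times exactly when they interleave. Arcs of one path are disjoint, and two paths cross at most once.

### 5.2 A hierarchy of regions

An arc *leaves* an interval of positions if exactly one of its ends lies in the interval. Its *span* is the closed interval between its ends.

**Lemma 5.1** For every set $X$ of $q\ge2$ positions, we can find an interval $I$ with $q/16\le|X\cap I|\le15q/16$ such that each path has at most four arcs leaving $I$.

*Proof:* If $q\le16$, take a single position of $X$ and use F1. If the span of some arc satisfies the inequalities, take that span. An arc leaving it either interleaves the chosen arc or shares an end with it, so F1 and F2 apply.

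Otherwise every arc is either *short*, with fewer than $q/16$ elements of $X$ in its span, or *long*, with more than $15q/16$. Let $p$ and $p'$ be the $\lceil q/4\rceil$th smallest and largest elements of $X$. Let $a$ be the minimum of $p$ and the left ends of the short arcs whose spans contain $p$. Define $b$ symmetrically from $p'$, and take $I=[a,b]$.

The interval $I$ contains at least $q/2$ elements of $X$, and more than $3q/16$ elements lie on each side of it. In particular, no long arc has an end in $I$. Consider a short arc with ends $u<a\le v$. By the choice of $a$ we have $v<p$. Hence $a<p$, and there is an arc from $a$ to some $a'\ge p$. The arc with ends $u,v$ either ends at $a$ or interleaves this fixed arc. Each path has at most two such arcs. The same holds at $b$. ∎

A *run* of a set $R$ of positions is a maximal interval contained in $R$. An arc *belongs to* $R$ if both its ends are in $R$. To *split* $R$ by an interval $I$ is to replace it by $R\cap I$ and $R\setminus I$.

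We call $I$ a *weak cut* of $R$ if it contains some but not all runs of $R$, is disjoint from the other runs, and no path has two arcs that belong to $R$ and leave $I$. The *regions* are obtained by starting from the set of all positions and recursively applying procedure SPLIT (see Figure 1) to every region with at least two positions.

> SPLIT($R$)
> 1. Split $R$ by the interval of Lemma 5.1 for $X=R$.
> 2. Split each part that has 32 runs by the interval of Lemma 5.1, with $X$ the set of first positions of its runs.
> 3. While some part has a weak cut, split it by that cut.
> 4. Return the parts as the children of $R$.

Figure 1: Procedure SPLIT.

**Lemma 5.2** The hierarchy has depth $O(\lambda)$. Every region has at most 31 runs, no weak cut, and $O(1)$ children. For each region, every path has $O(1)$ arcs and vortex edges that join different children of the region.

*Proof:* A child of $R$ has at most $15|R|/16$ positions, which bounds the depth. The root is a single run and has no weak cut. If $R$ has at most 31 runs, each part has at most 32 after Step 1. A part created in Step 2 contains at most 30 of the old first positions and at most one new one, so it has at most 31 runs. Step 3 divides no run, so it makes $O(1)$ splits.

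A split in Step 1 or 2 separates the ends of at most four arcs and $2h$ vortex edges of any path. A split in Step 3 separates the ends of at most one arc of any path, and of no vortex edge. ∎

Arcs that belong to different regions may share edges of $\Gamma$. The purpose of Step 3 is to limit this sharing.

**Lemma 5.3** For each edge $e$ of $\Gamma$ and each depth, at most $4h$ regions of that depth have an arc that belongs to them and uses $e$.

*Proof:* Two regions of the same depth were separated by a split, so one of them lies in an interval that avoids the other. By F3, arcs belonging to different regions of that depth are disjoint curves.

We show that each strip of the band of $e$ is used by at most two such regions. Suppose that arcs $\alpha,\gamma,\beta$ from three different regions pass through one strip, with their lanes in this order. Let $\gamma$ belong to $R$, and let $s$ be a segment across the strip from $\alpha$ to $\beta$. The separating curve $\gamma$ crosses $s$ once, so $\alpha$ and $\beta$ lie on opposite sides of $\gamma$.

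Let $I$ be the interval between an end of $\alpha$ and an end of $\beta$. Then $\gamma$ leaves $I$. The ends of $I$ are not in $R$, so $I$ contains some but not all runs of $R$ and avoids the others.

Any arc that belongs to $R$ and leaves $I$ separates $\alpha$ from $\beta$. It must therefore cross $s$, and so it uses $e$. A simple path cannot have two such arcs. Hence $I$ is a weak cut of $R$, contradicting Lemma 5.2. ∎

### 5.3 Finding hubs

We now pass each path down the hierarchy, starting with the whole path as one piece at the root. A piece is an *end piece* if it contains an end of the path, and an *inner piece* otherwise.

For a region $R$ that is not a leaf, the *blocks* of $R$ are the runs of its children together with the maximal intervals outside $R$. They partition all positions into $O(1)$ intervals. A piece that arrives at a leaf is *assigned* to that leaf. A piece that arrives at any other region $R$ is treated as follows.

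- From an end piece, we set aside the arcs and vortex edges that join different children. Each resulting subpath goes to the child that contains its positions.
- An inner piece that meets at least two blocks is assigned to $R$. Any other inner piece lies in one run of a child, and goes to that child uncut.

A path has at most two end pieces at each depth, and inner pieces are never cut. By Lemma 5.2, each path is therefore cut into $O(\lambda)$ pieces in all. Observe also that, for an inner piece at $R$, the layer nodes that immediately precede and follow it on its path have positions outside $R$. This holds when the piece is created and remains true as it descends.

The next lemma is the key step.

**Lemma 5.4** For each region $R$, we can find $O(\lambda)$ nodes, the *hubs* of $R$, such that every piece assigned to $R$ contains a hub.

*Proof:* For a leaf, take its one layer. For any other region, first take the layers at the ends of all blocks, which contain $O(1)$ nodes.

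Consider a piece assigned to $R$ that avoids these layers. It moves between blocks only along arcs. On its path it is preceded by an *entry arc* from outside $R$, and followed by an *exit arc* to outside $R$. Let $J_0$ be the block where the entry arc starts, $J_1$ the block where the piece starts, and $J_2$ the next block that the piece visits. These three blocks are distinct. The *type* of the piece consists of $(J_0,J_1,J_2)$ and the corresponding triple for the reversed piece. There are $O(1)$ types.

We claim that, of any two pieces $W,W'$ of the same type, one meets the first or the last layer of the other.

Suppose not. Orient the circle so that $J_0,J_1,J_2$ occur in this order. The first positions $p$ of $W$ and $p'$ of $W'$ are distinct; say $p$ comes before $p'$ in $J_1$. The entry arc of $W'$ goes from some $o'\in J_0$ to $p'$. Let $S$ be the open circular interval from $o'$ to $p'$. Then $S$ contains $p$ and avoids $J_2$.

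Follow $W$ from $p$ until it reaches $J_2$. It visits neither position $p'$ nor position $o'$, and a vortex edge changes the position by at most one. So it must get out of $S$ along an arc, and this arc interleaves the entry arc of $W'$.

The same argument, applied to the reversed pieces, shows that an arc within one of $W,W'$ interleaves the exit arc of the other. If $W$ and $W'$ lie on the same path, either interleaving contradicts F2. If they lie on different paths, the two interleaving pairs are distinct, because only the first contains an entry arc. This again contradicts F2, and proves the claim.

By the claim and averaging, among any $k$ pieces of one type there is a piece whose first and last layers together meet at least $(k-1)/2$ of the others. These layers also meet the piece itself. Make their at most $2h$ nodes hubs, discard the pieces that they meet, and repeat. There are $n^{O(1)}$ pieces, so $O(\lambda)$ rounds suffice for each type. ∎

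We conclude the section by collecting the pieces.

**Theorem 5.5** Every family in an $h$-almost embeddable graph is $(O(\lambda^2),O(\lambda^2))$-stable.

*Proof:* Carry out the construction on each of the $O(1)$ circles. Cut every assigned piece at one hub of its region. For each region $R$ and each hub $z$ of $R$, the resulting paths form a *bundle* with common end $z$. By Lemma 3.3, a bundle is $(1,2)$-stable in its own union.

A bundle of $R$ uses only arcs belonging to $R$ and vortex edges whose ends have positions in $R$. A vortex edge is thus used by at most one region at each depth. By Lemma 5.3, an edge of $\Gamma$ is used by $O(1)$ regions at each depth. By Lemmas 5.2 and 5.4, every edge therefore lies in $O(\lambda^2)$ bundles.

The pieces set aside in $\Gamma$ form one family, which is $(O(\lambda),O(\lambda))$-stable by Theorem 4.5. The single edges set aside form one family per edge, to which Lemma 3.3 applies. Each original path has $O(\lambda)$ pieces, so Lemma 3.2 completes the proof. ∎

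## 6 The rounding algorithm

In this section we pass from torsos to the whole graph and prove Theorem 1.1.

**Theorem 6.1** Every family in an $H$-minor-free graph $G$ is $(O(\lambda^2),O(\lambda^3))$-stable.

*Proof:* Take the decomposition of Theorem 2.3. Choose a bag $X$ such that each component $C$ of $G-X$ has at most half the nodes of $G$. The neighbors of $C$ lie in the intersection of $X$ with an adjacent bag. There are thus at most $h$ of them, and they form a clique in the torso of $X$.

Paths that avoid $X$ are treated recursively in their components. The recursion has depth $O(\lambda)$, and each edge lies in at most one subproblem at each depth. Each path receives entries only in the subproblem where it meets the chosen bag. It therefore suffices to show that the paths meeting $X$ are $(O(\lambda^2),O(\lambda^2))$-stable.

Cut each such path at its first and last node in $X$. An initial or final piece runs from a component $C$ to a neighbor $z$ of $C$. Group these pieces by $(C,z)$ and apply Lemma 3.3. Each edge is used by at most $h$ groups.

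In a middle piece, replace the subpath between each two consecutive nodes $u,v\in X$ by the torso edge $uv$. Let $\mathcal B_{uv}$ be the family of all subpaths replaced by $uv$, so that $x(uv)=\sigma|\mathcal B_{uv}|$ in the torso. Delete the torso edges for which $\mathcal B_{uv}$ is empty, and take the tables that Theorem 5.5 gives for the resulting paths.

For an $\eta$-balanced $y$, we obtain a rerouting in the torso with $y(uv)\le x(uv)+O(\lambda^2\eta)$. We must realize each torso edge in $G$. The family $\mathcal B_{uv}$ is a flow of value $x(uv)$ from $u$ to $v$. Change its value to $y(uv)$, either by scaling it down or by sending the difference along one of its paths. By Theorem 2.2, each rerouted path that uses $uv$ can then be given a single $u$–$v$ path within the union of $\mathcal B_{uv}$. The load exceeds that of $\mathcal B_{uv}$ by $O(\lambda^2\eta)$.

An edge inside $X$ lies in at most one such union. An edge with an end in a component $C$ lies in at most $h^2$ of them, since $u$ and $v$ must be neighbors of $C$. The total error is thus $O(\lambda^2\eta)$. ∎

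*Proof of Theorem 1.1:* Treat the values of the given flow paths as nonnegative variables, subject to the demands and to load at most $f(e)$ on each edge. At an extreme point, at most $m$ commodities use more than one path, and together they use at most $2m$ paths. The other commodities keep their single paths.

Quantize the flow of the divided commodities with $\sigma=n^{-c}$, where $c$ is large enough that also $\sigma\le1/(2m)$. This gives a family of $n^{O(1)}$ paths. Build the tables of Theorem 6.1, with $O(\lambda^2)$ entries per path. Lemma 3.1 chooses one path per commodity so that the resulting weighting is $O(\lambda^6)$-balanced. Rerouting by Theorem 6.1 gives total load at most
$$f(e)+1+O(\lambda^3\cdot\lambda^6)$$
on every edge. All steps are deterministic and take polynomial time. ∎

## 7 Two applications

Both applications use a slightly more general form of Theorem 1.1. Suppose each commodity has an explicit list of *options* and a probability distribution on that list. An option consists of a profit and at most $p$ paths, each carrying the demand of the commodity. Different options may have different ends. Let $f(e)$ be the expected load on $e$.

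**Theorem 7.1** Fix $H$ and $p$. In an undirected $H$-minor-free graph, we can in deterministic polynomial time choose one option per commodity and reroute its paths, so that the total profit is at least its expectation and each edge $e$ carries at most $f(e)+O(d_{\max}\log^9 n)$.

*Proof:* Repeat the proof of Theorem 1.1 with one variable per option, and after quantizing, one variable per copy of an option. Apply Theorem 6.1 to the paths of all the copies. A copy owns $O(p\lambda^2)$ entries, so the proof of Lemma 3.1 gives the same order of error.

Whenever an extreme point is taken, choose one of maximum profit. The previous point is always feasible, and the initial values in Lemma 3.1 preserve the probability of each option exactly. Hence the profit never decreases. ∎

The first application is to channel width. A *net* is a set of terminals that must be joined by a tree, and the width of a routing is the largest number of trees through an edge.

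*Proof of Theorem 1.2:* Consider the linear program that chooses a distribution on trees for each net so as to minimize the largest expected load. Its value is at most $w_{\min}$. The separation problem for its dual is the Steiner tree problem with at most $p$ terminals, which takes polynomial time [9]. The ellipsoid method therefore gives an optimal solution of polynomial support.

Prune each tree so that all its leaves are terminals, and cut it at its terminals and branch nodes into at most $2p$ paths. Apply Theorem 7.1 with unit demands. Rerouting preserves the ends of these paths, so their union still connects the net and contains a tree for it. ∎

The second application is to unsplittable flow. Each request has two terminals, a demand, and a nonnegative profit. We seek a set of requests of maximum profit that can be routed on single paths within the edge capacities.

*Proof of Theorem 1.3:* Let $Kd_{\max}\log^9 n$ bound the error in Theorem 7.1, and put $\delta=KB^{-1}\log^9 n$. We may assume $\delta<1$. Solve the linear relaxation, in which any fraction of a request may be routed for that fraction of its profit, and multiply the solution by $1-\delta$. Every edge now has at least $\delta Bd_{\max}$ unused capacity.

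Give each request its flow paths as options, together with an empty option of profit zero. Theorem 7.1 yields a routing within the capacities whose profit is at least $1-\delta$ times the fractional optimum. ∎
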